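\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\Ind}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}

\title{Below the Noise Floor: Universal Conditional Coverage\\ from the Leaves of Gradient-Boosted Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction for gradient-boosted trees can be localized by calibrating within the cells that the ensemble has already drawn. These cells come from fitting the mean, so they seem unable to detect a feature that affects only the noise. Existing guarantees of conditional coverage assume that they shrink. We prove that the cells of the full ensemble do shrink, in every direction, for every distribution with a density and a square-integrable response. This holds for deterministic least-squares boosting with any learning rate and any fixed depth, once the gain of a tree falls below an explicit level. Trees deeper than stumps also need a minimum leaf size. The missing splits are forced by the noise itself, and the required level can be reached without overfitting. The leaf path is therefore asymptotically sufficient for the conditional law of the response, and it supports conformal intervals with asymptotic conditional coverage. For stumps the criterion is exact: such intervals exist for all these distributions if and only if the stopping gain tends to zero. In contrast, the prefix rule of \texttt{LoBoost} with stumps fails on a linear model for every learning rate and every number of trees. Skipping nearly duplicate leaves repairs it.
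\end{abstract}

\section{Introduction}

A boosted ensemble \citep{friedman} assigns to each input $x$ a prediction and a leaf path $\bl_T(x)=(\ell_1(x),\ldots,\ell_T(x))$, which lists the leaf reached in each of its $T$ trees. It is tempting to use the path to decide how uncertain the prediction is. \citet{brophy} collect neighbors that share many leaves with $x$. In \texttt{LoBoost}, \citet{santos} compute conformal quantiles among calibration points that share a prefix of the path. Neither method fits a second model.

Both methods presume that a model trained for the mean separates inputs whose noise differs. \citet{santos} obtain asymptotic conditional coverage by assuming that the selected cells shrink and that the later trees contribute vanishing variation. They also report a simulation in which one feature drives the mean, another drives the scale, and their intervals barely adapt to the second. The natural explanation is that squared-error boosting has no reason to split on such a feature. If so, no use of the leaves could be conditionally valid in general.

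We show that boosting must eventually split on it. If a region is never split along some feature, the partial sums of the residuals along that feature fluctuate like a random walk. These fluctuations keep a split of constant gain available. A greedy algorithm whose gains have fallen far below that level must therefore have split almost everywhere, along every feature. A failure to adapt then comes from stopping above this noise floor or from the way the path is read.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Cells shrink without assumptions on the signal.} Theorem~\ref{thm:shrink} covers stumps, symmetric trees, exactly optimized trees and CART trees. It needs no smoothness, no independence between features and no randomization of the algorithm. Proposition~\ref{prop:fit} shows that it applies to models that have not overfitted.
\item \textbf{Conditional coverage from the leaves alone.} Theorem~\ref{thm:cover} gives leaf-based intervals with finite-sample group coverage and asymptotic conditional coverage, whatever the relation between the noise and the mean. For stumps, Theorem~\ref{thm:sharp} shows that our gain condition is necessary and that our number of trees is optimal up to a logarithm.
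\item \textbf{Prefixes lose the information.} Theorem~\ref{thm:prefix} gives a distribution on which \texttt{LoBoost} fails even when the full path of the same ensemble is asymptotically sufficient.
\end{itemize}

\subsection{Relation to Other Work}

\paragraph{Shrinking cells in trees and forests.}
Cell diameters are usually controlled by requiring balanced splits and a positive chance of splitting each feature \citep{meinshausen,wager}. For greedy CART, \citet{scornet} control the variation of an additive regression function within a cell, and \citet{klusowski} relates the size of population cells to the strength of the signal. Noise-driven splits are known to favor the ends of a node \citep{cattaneo}. Simulations show that heteroscedasticity displaces splits \citep{ruth} and that mean-trained forests can miss a change of scale \citep{athey}. We know of no earlier proof that the cells of greedy boosting shrink along features that carry no signal.

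\paragraph{Theory of boosting.}
Consistency results such as those of \citet{zhang} and \citet{buhlmann} concern the fitted function and do not describe its partition. Work on inference, such as \citet{fang}, takes a bound on leaf diameters as an assumption. The closest analogue of our mechanism is the taut string \citep{davies}, which acquires many knots when its tube is narrower than the fluctuations of the noise.

\paragraph{Local conformal prediction.}
Calibration within a fixed partition gives coverage in each cell, whereas informative finite-sample coverage at every point is impossible \citep{vovk,lei}. Asymptotic conditional coverage has been obtained from separate partitions of the features \citep{lei,cabezas}. The closest earlier result is the sufficient condition of \citet{santos} described above. We replace their conditions on cell geometry, boosting tails and response regularity with a condition on a quantity recorded during training.

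\section{Background}

Let $\cP$ be the set of laws of $(X,Y)\in\R^d\times\R$ that have a Lebesgue density and satisfy $\E Y^2<\infty$. We observe an i.i.d.\ training sample of size $n$ and an independent i.i.d.\ calibration sample of size $n_{\rm cal}\asymp n$. The pair $(X,Y)$ is an independent test point. The dimension and the law stay fixed as $n\to\infty$.

\subsection{Conformal Prediction}

Fix $\alpha\in(0,1/2)$. Let a center $g$ and a finite partition $\Pi$ be determined by the training sample. If a cell $A$ contains $M$ calibration points, let $\widehat q_A$ be the $\lceil(M+1)(1-\alpha)\rceil$-th smallest of their scores $|Y_i-g(X_i)|$, or $+\infty$ if that rank exceeds $M$. The interval at $x\in A$ is
\begin{equation}\label{eq:interval}
\widehat C(x)=[\,g(x)-\widehat q_A,\ g(x)+\widehat q_A\,].
\end{equation}
It covers $Y$ with probability at least $1-\alpha$ given the training sample and $X\in A$ \citep{vovk}. For any rule that outputs intervals, define
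\[
\Err(\widehat C)=\int\bigl|\Prob(Y\in\widehat C(x)\mid X=x,\text{ data})-(1-\alpha)\bigr|\,dP_X(x).
\]
We call the rule \emph{conditionally valid} at $P$ if $\E\Err(\widehat C)\to0$. We call it \emph{leaf-based} if $\widehat C(x)$ depends on $x$ only through $\bl_T(x)$. Its dependence on the data may be arbitrary.

\subsection{Gradient Boosting}

Start from the training mean $g_0=\bar Y$. At round $t$, fit a tree to the residuals $u_i^{(t)}=Y_i-g_{t-1}(X_i)$, let $h_t$ be the mean residual in each leaf, and set $g_t=g_{t-1}+\eta h_t$. The learning rate $\eta=\eta_n\in(0,1]$ is arbitrary. Trees use splits $x_j\le a$, have depth at most a fixed $D$, and have at least $m=m_n$ training points per leaf. The \emph{gain} of tree $t$ is the unnormalized sum
\[
G_t=\sum_{i=1}^nh_t(X_i)^2 .
\]
For reference, a fixed stump fitted to pure noise of variance $\sigma^2$ has expected gain $\sigma^2$. The residuals always sum to zero, and round $t$ lowers their sum of squares by $\eta(2-\eta)G_t$. Hence
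\begin{equation}\label{eq:energy}
\eta\sum_{t\ge1}G_t\le\sum_{i=1}^nY_i^2,
\end{equation}
and $\tau(\gamma)=\min\{t:G_t\le\gamma\}$ is finite for every $\gamma>0$. We consider three ways of building a tree.
\begin{itemize}
\item \emph{Exact trees} maximize the gain over all admissible trees, as in the formal definition of \citet{santos}. Here $D\ge2$.
\item \emph{CART trees} are grown from the root. Every node of depth less than $D$ takes its best admissible split, if it has one.
\item \emph{Symmetric trees}, as in CatBoost \citep{catboost}, apply one split to all nodes of a level, chosen greedily to maximize the gain. Leaves without training points are allowed and have value zero. \emph{Stumps} are the case $D=1$.
\end{itemize}
Ties are broken by a fixed ordering of the features and of the sets of training indices. A threshold may be placed anywhere that gives the chosen division of the training points. There is no subsampling. The cell of $x$ at depth $k$ is the box
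\[
\cR_k(x)=\{z:\ell_t(z)=\ell_t(x)\text{ for all }t\le k\}.
\]

\section{Our Results: The Leaf Path Is Asymptotically Sufficient}

\subsection{Boosting-Induced Cells Shrink}

Put $\Lambda_n=(\log n)^{5d+3}$. Table~\ref{tab:levels} gives a leaf-size condition and a gain level $\gamma_n^*$ for each type of tree.

\begin{table}[h]
\centering
\caption{Conditions for Theorem~\ref{thm:shrink}. In every row we also require $m=o(n)$.}
\label{tab:levels}
\begin{tabular}{lll}
\toprule
Trees & Leaf size & Gain level $\gamma_n^*$\\
\midrule
Stumps & $m\ge1$ & $1$\\
Symmetric & $m\ge\Lambda_n$ & $1$\\
Exact & $m\ge\Lambda_n$ & $(\log n)^{1-d}$\\
CART & $m\ge\sqrt{n\Lambda_n}$ & $(m/n)\{\log(n/m)\}^{1-d}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Universal shrinkage and sufficiency]\label{thm:shrink}
Let $P\in\cP$ and let $m$ satisfy Table~\ref{tab:levels}. Let $T$, which may depend on the training sample, satisfy
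\[
\Prob\Bigl(\min_{t\le T}G_t\le\gamma_n\Bigr)\to1\qquad\text{for some sequence }\gamma_n=o(\gamma_n^*).
\]
Then
\[
\operatorname{diam}\cR_T(X)\xrightarrow{p}0
\qquad\text{and}\qquad
\E\,d_{\rm TV}\bigl(P_{Y\mid X},\,P_{Y\mid\bl_T(X)}\bigr)\to0,
\]
where $P_{Y\mid\bl_T(X)}$ is computed with the fitted ensemble held fixed. The condition on $T$ holds for every deterministic sequence with $\eta T\gamma_n^*/n\to\infty$.
\end{theorem}

The theorem includes the case of a constant regression function. For stumps and symmetric trees, the proof also shows that the largest gap between thresholds of any feature tends to zero in probability on the quantile scale.

The difficulty is that the final residuals depend on all the data through a long sequence of greedy choices. Splits on other features might have cancelled the fluctuations along an unused one. We exclude this without following the dynamics. Suppose that no tree splits a region along feature $j$, and move the training points of that region slightly along $j$. Among all such moves that leave the region unsplit, the final residuals are the same (Lemma~\ref{lem:swap}). We may therefore treat the residuals as fixed and the positions as random. A small gain then requires many independent sums to be small at once, which is exponentially unlikely. The bound is strong enough for a union bound over a family of regions that approximates every region the trees could leave unsplit.

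Gains below the noise floor are compatible with good prediction.

\begin{proposition}[No overfitting is needed]\label{prop:fit}
In the setting of Theorem~\ref{thm:shrink}, let $|Y|\le B$ and $T=\tau(\gamma_n)$, where $m\gamma_n\ge(\log n)^{4d+3}$. Let $\bar g$ be $g_T$ clipped to $[-B,B]$. Then
\[
\int(y-\bar g(x))^2\,dP(x,y)\le\frac1n\sum_{i=1}^n(Y_i-g_T(X_i))^2+o_p(1).
\]
For exact trees with $D\ge d$, moreover, $\int(\bar g(x)-\E[Y\mid X=x])^2\,dP_X(x)\xrightarrow{p}0$.
\end{proposition}

In the last three rows of Table~\ref{tab:levels}, the choice $\gamma_n=\gamma_n^*/\log n$ meets the requirements of both results. With exact trees of depth $D\ge d$, a single squared-error fit thus estimates the mean through its values and resolves the conditional law through its leaves.

\subsection{Local Conformal Prediction with Leaf Paths}

The cells $\cR_T(x)$ can be too numerous for calibration, so we group them. Let $b=\lceil\log n\rceil$, and let $[\cdot]$ denote coordinatewise rounding to the nearest point of $\{k/b:k\in\mathbb Z,\ |k|\le b^2\}$. We use the center $g=[g_T]$ in \eqref{eq:interval}, with one of two partitions.
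\begin{itemize}
\item \emph{Grouping by location}, for any type of tree. Choose one point $\widehat x$ in each cell $\cR_T(x)$, and group inputs by $([\widehat x],g(x))$.
\item \emph{Thinning}, for stumps and symmetric trees. Scan the leaves in boosting order. Keep a leaf if its symmetric difference with each leaf already kept contains more than $n/b$ training points. Group inputs by the kept leaves they belong to and by $g(x)$.
\end{itemize}
Both rules are leaf-based. Thinning uses only leaf indices and predictions, and never looks at a feature or a threshold.

\subsection{Asymptotic Conditional Coverage}

\begin{theorem}[Universal conditional validity]\label{thm:cover}
Both rules have coverage at least $1-\alpha$ in every group of positive probability, at every sample size. Under the conditions of Theorem~\ref{thm:shrink}, both are conditionally valid at $P$.
\end{theorem}

For stumps, the next result shows that no other leaf-based rule can succeed under a weaker gain condition.

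\begin{theorem}[Sharpness for stumps]\label{thm:sharp}
Consider boosted stumps with any learning rates.
\begin{enumerate}
\item[(a)] Let $m=o(n)$ and $T=\tau(\gamma_n)$, with $\gamma_n>0$ deterministic. There is a leaf-based rule that is conditionally valid at every $P\in\cP$ if and only if $\gamma_n\to0$.
\item[(b)] Let $d=3$. For every sequence $T=o(n/\log n)$ there are leaf sizes $m=o(n)$ and a law $P\in\cP$ at which no leaf-based rule is conditionally valid.
\end{enumerate}
\end{theorem}

At a fixed learning rate, $T/n\to\infty$ suffices for all $m=o(n)$ by Theorem~\ref{thm:cover}. Part (b) shows that this cannot be improved by more than a logarithmic factor.

\section{Resolution Selection by Prefixes}

\texttt{LoBoost} \citep[Algorithm~1]{santos} starts with all calibration points in one group. At tree $t$, each group with at least $N_{\min}$ members is divided according to the leaves of that tree, and smaller groups become terminal. Terminal groups are then merged. A test point follows the same divisions and receives the cutoff of its merged group, or a global cutoff if it reaches no terminal group. The interval is centered at $g_T(x)$.

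This rule spends the calibration sample on the earliest trees. It can exhaust the sample before the first split on a scale feature.

\begin{theorem}[Failure of the prefix rule]\label{thm:prefix}
There are constants $\sigma_0,c_0>0$, depending only on $\alpha$, with the following property. Let $X$ be uniform on $[0,1]^{23}$, let $Z$ be an independent standard normal variable, and let
\[
Y=X_1+\cdots+X_{21}+\sigma(X)Z,\qquad
\sigma(x)=\begin{cases}\sigma_0,&x_{22}>1/2\text{ and }x_{23}>1/2,\\1,&\text{otherwise.}\end{cases}
\]
For stumps with $m\le n^{9/10}$, any learning rates, any $T$ and any $N_{\min}\ge2$, the \texttt{LoBoost} interval satisfies $\Prob(\Err(\widehat C)\ge c_0)\to1$.
\end{theorem}

The conclusion holds for every merging rule. We have not tried to minimize the dimension. When $\eta T/n\to\infty$, thinning the same ensemble gives conditionally valid intervals by Theorem~\ref{thm:cover}.

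\section{Discussion and Final Remarks}

\paragraph{Practical guidance.}
Two separate things can prevent leaf-based intervals from adapting. Training may stop while the gains are above the noise floor, in which case the leaves need not contain the relevant information. Alternatively, the information may be present but arrive after many nearly identical splits on the mean. The training log diagnoses the first problem, and thinning addresses the second.

\paragraph{Limitations and future work.}
The results are asymptotic and give no rate. Since the cells shrink along irrelevant features too, they do not show that leaves reduce dimension. Sharpness and the failure of prefixes are proved only for stumps. The leaf size and gain level for CART are demanding, and we do not know whether they are necessary. Row subsampling, which \citet{santos} use in their experiments, is not covered.

\paragraph{Final remarks.}
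Training for the mean does not confine a boosted partition to the structure of the mean. Below the noise floor, the leaves carry the whole conditional law, and a suitable calibration rule turns this into conditional coverage.

\appendix
\section{Proofs of Theoretical Results}

We write w.h.p.\ for ``with probability tending to one''. Constants $C$ do not depend on $n$. Let $\ip{v}{w}=n^{-1}\sum_iv_iw_i$, with norm $\|\cdot\|_n$, and let $\lambda_t=\|h_t\|_n=\sqrt{G_t/n}$. By \eqref{eq:energy}, w.h.p.
\begin{equation}\label{eq:energy2}
\eta\sum_t\lambda_t^2\le C .
\end{equation}
For all three builders, $G_t$ is at least the gain of every admissible stump. Thus
\begin{equation}\label{eq:cusum}
\Bigl|\sum_{i:X_{ij}\le a}u_i^{(t)}\Bigr|\le\sqrt{nG_t}
\end{equation}
whenever the split $x_j\le a$ leaves at least $m$ training points on each side.

\subsection{Proof of Theorem~\ref{thm:shrink}}

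The last sentence of the theorem follows from \eqref{eq:energy2}, which gives $\min_{t\le T}G_t\le Cn/(\eta T)$.

\paragraph{Step 0: reductions.}
Replace $\gamma_n$ by $\gamma=\max\{\gamma_n,\gamma_n^*/\log n\}$ and put $\tau=\tau(\gamma)$. Then $\tau\le T$ w.h.p., so it suffices to bound the diameter of $\cR_\tau(X)$. We still have $\gamma=o(\gamma_n^*)$. Except in the row for stumps, we also have
\begin{equation}\label{eq:window}
m\gamma\ge(\log n)^{4d+3}.
\end{equation}

Let $F_j$ be the distribution function of $X_j$. For $P_X$-almost every $x$,
\[
F_j(x_j-s)<F_j(x_j)<F_j(x_j+s)\qquad\text{for all $j$ and all }s>0.
\]
Applying $F_j$ to feature $j$ and to its thresholds therefore preserves leaf memberships almost surely. It also preserves the existence of a joint density. By the same inequalities, convergence of the diameter in probability on the new scale implies convergence on the original scale. We may thus assume that each $X_j$ is uniform on $[0,1]$. Let $p$ be the joint density and $p_X$ the density of $X$, both extended by zero.

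\paragraph{Step 1: most residuals stay away from zero.}
Let $\cG(V)$ be the set of finite linear combinations of indicators of boxes whose coefficients have absolute sum at most $V$.

\begin{lemma}\label{lem:entropy}
On any $n\ge2$ points, $\cG(V)$ has a $c$-cover in the maximum norm with log-cardinality at most $C(V/c)(\log n)^{2d+1}$.
\end{lemma}

\begin{proof}
Replace coordinates by ranks and put $L=\lceil\log_2n\rceil+1$. There are at most $(4n)^d$ dyadic boxes of ranks, and each point lies in $L^d$ of them. Every box is a disjoint union of at most $(2L)^d$ dyadic boxes. So a member of $\cG(V)$ is a combination of dyadic boxes with absolute coefficient sum at most $(2L)^dV$. Round each coefficient toward zero to a multiple of $c/L^d$. This changes the value at each point by at most $c$. The result is $c/L^d$ times a signed sum of at most $M=\lfloor2^dL^{2d}V/c\rfloor$ dyadic indicators, and there are at most $(2(4n)^d+1)^M$ such sums.
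\end{proof}

A leaf with at least $m$ points has a value of modulus at most $\sqrt{G_t/m}$. For $t<\tau$ this is at most $G_t/\sqrt{m\gamma}$, and for $t=\tau$ it is bounded. Under \eqref{eq:window}, inequality \eqref{eq:energy} therefore gives, w.h.p.,
\begin{equation}\label{eq:class}
g_t\in\cG(V_n)\ \text{ for all }t\le\tau,\qquad V_n=Cn(\log n)^{-2d-3/2}.
\end{equation}
For fixed $c$, the cover of $\cG(V_n)$ in Lemma~\ref{lem:entropy} has $e^{o(n)}$ elements.

\begin{lemma}\label{lem:resid}
For every $\varepsilon>0$ there is $c>0$ such that, w.h.p., at most $\varepsilon n$ indices satisfy $|u_i^{(\tau)}|<c$.
\end{lemma}

\begin{proof}
Let $\rho_c(x)=\sup_y\Prob(|Y-y|\le2c\mid X=x)$. The conditional laws have densities, so we can choose $c$ with $\E\rho_c(X)\le\varepsilon/8$. Then $n^{-1}\sum_i\rho_c(X_i)\le\varepsilon/4$ w.h.p. Condition on such covariates and take a $c$-cover of $\cG(V_n)$. For each vector $v$ in the cover, Hoeffding's inequality bounds by $e^{-n\varepsilon^2/8}$ the probability that $|Y_i-v_i|\le2c$ for more than $\varepsilon n/2$ indices. By a union bound, w.h.p.\ every $g\in\cG(V_n)$ has at most $\varepsilon n/2$ indices with $|Y_i-g(X_i)|<c$. Now apply \eqref{eq:class}.

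For stumps, \eqref{eq:window} may fail. In that case delete from $g_{\tau-1}$ all leaves with fewer than $m'=\varepsilon n/(4d)$ training points. This affects only points among the $m'$ smallest or largest in some feature, and there are at most $\varepsilon n/2$ of these. Since $m'\gamma\ge(\log n)^{4d+3}$ for large $n$, the remaining function lies in $\cG(V_n)$ w.h.p.
\end{proof}

\paragraph{Step 2: moving points in an unsplit region.}
Fix a feature $j$ and an integer $Q\ge5$. Put $I_r=((r-1)/Q,r/Q]$, and fix $I=I_r$ with $2\le r\le Q-1$. For $U\subseteq[0,1]^{d-1}$ define
\[
H(U)=\{x:x_j\in I,\ x_{-j}\notin U\}.
\]
We say that a run \emph{ignores} $H(U)$ if $\bl_\tau$ is constant on the segment $\{x:x_j\in I,\ x_{-j}=v\}$ for every $v\notin U$.

\begin{lemma}\label{lem:swap}
Suppose that two training samples differ only in the $j$-th coordinates of points that lie in $H(U)$ in both samples. If both runs ignore $H(U)$, then they have the same stopping time $\tau$ and the same residual vector $u^{(\tau)}$.
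\end{lemma}

\begin{proof}
The \emph{pattern} of a tree consists of its shape, its split features and the set of training indices in each node. Given the residual vector, the pattern determines all gains and the next residual vector. Each builder returns the best pattern that the covariates can realize, according to a total order that depends only on the residual vector. For exact trees, the order compares gains and then breaks ties. For CART and symmetric trees it is lexicographic: it makes this comparison at the first node, or level, at which two patterns differ. In CART a split is preferred to no split.

The two runs start with the same residuals. Suppose that their residuals agree at a round $t$ that exceeds neither stopping time. Tree $t$ of the first run sends each moved point to the same leaf before and after the move. Its pattern is therefore realizable on the second sample. Likewise, the pattern chosen in the second run is realizable on the first sample. Each is at least as good as the other, so they are equal. The gains and the next residuals then agree, and induction completes the proof.
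\end{proof}

\paragraph{Step 3: a fixed region is rarely ignored.}
Put $\delta=m/n$. Let $N=1$ for stumps and symmetric trees, and $N=\delta^{-1}\{\log(1/\delta)\}^{d-1}$ otherwise. Let $w=m$ for exact trees and $w=n$ otherwise. Table~\ref{tab:levels} gives $\gamma_n^*wN\le n$ and $N\log n=o(n)$. We can therefore choose multiples $K=K_n$ of $Q$ such that
\begin{equation}\label{eq:K}
K/N\to\infty,\qquad\gamma wK/n\to0,\qquad K\log n/n\to0.
\end{equation}

\begin{lemma}\label{lem:anti}
For every $\varepsilon>0$ there are events $\Omega_n$ with $\Prob(\Omega_n)\to1$ such that, for all large $n$ and every deterministic Borel set $U$ with $P_X(H(U))\ge\varepsilon$,
\[
\Prob\bigl(\Omega_n\text{ occurs and the run ignores }H(U)\bigr)\le e^{-n\varepsilon^2/2}+2^{-\varepsilon K/16}.
\]
\end{lemma}

\begin{proof}
Divide the $j$-th axis into $K$ equal bins. Pair each $z=(x,y)$ whose coordinate $x_j$ is in the left half of a bin with the point $z'=z+e_j/(2K)$ in the right half. Call both points \emph{balanced} if $p(z)/\{p(z)+p(z')\}\in[1/4,3/4]$. An unbalanced pair satisfies $p(z)+p(z')\le2|p(z)-p(z')|$. So an observation is unbalanced with probability at most $2\|p(\cdot+e_j/(2K))-p\|_1$, which tends to zero by continuity of translation in $L^1$.

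Take $c$ from Lemma~\ref{lem:resid}, applied with $\varepsilon/8$. Let $\Omega_n$ be the event that
\begin{enumerate}
\item[(i)] at most $\varepsilon n/8$ indices have $|u_i^{(\tau)}|<c$;
\item[(ii)] at most $\varepsilon n/8$ observations are unbalanced;
\item[(iii)] every bin contains at most $2n/K$ of the $X_{ij}$;
\item[(iv)] each of $I_1$ and $I_Q$ contains at least $2m$ of the $X_{ij}$.
\end{enumerate}
Lemma~\ref{lem:resid} and the Markov and Chernoff inequalities give $\Prob(\Omega_n)\to1$.

Let $J$ be the left half of a bin inside $I$. On $\Omega_n$ we claim that
\begin{equation}\label{eq:test}
\Bigl|\sum_{i:X_{ij}\in J}u_i^{(\tau)}\Bigr|\le\Theta:=2\sqrt{\gamma(w+2n/K)}.
\end{equation}
When $w=n$, apply \eqref{eq:cusum} at both ends of $J$. For exact trees, let $A_1$ consist of the $m$ training points immediately to the left of $J$, and let $A_2$ consist of these together with the points in $J$. By (iv), each $A_k$ is a leaf of an admissible tree of depth two. Hence $|\sum_{A_k}u_i^{(\tau)}|\le\sqrt{\gamma|A_k|}$, and subtraction gives \eqref{eq:test}. By \eqref{eq:K} and $\gamma\to0$, we have $\Theta^2K/n\to0$.

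The probability that $H(U)$ contains fewer than $\varepsilon n/2$ training points is at most $e^{-n\varepsilon^2/2}$. Let $\mathcal E$ be the event that it contains at least this many, that $\Omega_n$ occurs, and that the run ignores $H(U)$. Condition on the observations outside $H(U)$, and on the pair $\{z,z'\}$ of each observation inside $H(U)$. What remains random is one bit $\xi_i$ for each point inside, indicating whether it is the left member of its pair. These bits are independent, and $\Prob(\xi_i=1)\in[1/4,3/4]$ for balanced points.

If no bit vector leads to $\mathcal E$, its conditional probability is zero. Otherwise, by Lemma~\ref{lem:swap}, all bit vectors that lead to $\mathcal E$ give one and the same residual vector $u$. From now on $u$ is fixed. Call a point \emph{active} if it lies in $H(U)$, is balanced and has $|u_i|\ge c$. There are at least $\varepsilon n/4$ active points. Call a bin \emph{rich} if it contains at least $\varepsilon n/(8K)$ of them. The other bins contain at most $\varepsilon n/8$ active points in total, so by (iii) at least $\varepsilon K/16$ bins are rich.

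For each bin, $\sum_{i:X_{ij}\in J}u_i$ is a constant plus the sum of $u_i\xi_i$ over the points of $H(U)$ in that bin. These sums are independent across bins. We use the Kolmogorov--Rogozin inequality \citep{rogozin}: if each of $M$ independent variables puts mass at most $3/4$ on every closed interval of length $s$, then their sum puts mass at most $C/\sqrt M$ on every such interval, with $C$ absolute. Apply it to the active terms with $s=c/2$. The sum of a rich bin lies in $[-\Theta,\Theta]$ with probability at most
\[
C(1+\Theta/c)\sqrt{K/(\varepsilon n)},
\]
which is below $1/2$ for large $n$. By \eqref{eq:test}, $\mathcal E$ requires this of every rich bin. Its conditional probability is thus at most $2^{-\varepsilon K/16}$.
\end{proof}

\paragraph{Step 4: no large region is ignored.}
Let $U^*$ be the set of $v$ for which $\bl_\tau$ is not constant on $\{x:x_j\in I,\ x_{-j}=v\}$.

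\begin{lemma}\label{lem:union}
We have $P_X(H(U^*))\xrightarrow{p}0$. For stumps and symmetric trees, w.h.p.\ some tree up to round $\tau$ has a threshold for feature $j$ in $I$.
\end{lemma}

\begin{proof}
For stumps and symmetric trees, and also when $d=1$, the set $U^*$ is either empty or everything. Lemma~\ref{lem:anti}, with $U=\emptyset$ and $\varepsilon=1/Q$, shows that w.h.p.\ it is not empty. This proves the lemma in these cases.

Now consider exact or CART trees with $d\ge2$. If a tree is not constant on the segment over $v$, then some node contains that whole segment and divides it along feature $j$. The same node divides the segment over every point of its projection on the other coordinates. Hence $U^*$ is a finite union of boxes in $[0,1]^{d-1}$, each containing at least $m$ of the points $X_{i,-j}$.

The relative Vapnik--Chervonenkis inequality \citep[Theorem~5.1]{bbl} states that, for a class of sets with growth function $S$,
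\[
\Prob\Bigl(\sup_A\frac{P_n(A)-P(A)}{\sqrt{P_n(A)}}>s\Bigr)\le4S(2n)e^{-ns^2/4}.
\]
For boxes, $S(2n)\le(2n+1)^{2d}$. Taking $s=\sqrt\delta/2$ shows that w.h.p.\ all the boxes forming $U^*$ have probability at least $\delta/2$. As the marginals are uniform, their sides then have length at least $\delta/2$.

Fix $\varepsilon>0$ and an integer $k\ge1$, to be chosen below. For a side of length $s$, take the integer $l\ge0$ with $k\le s2^l<2k$ and round the endpoints outward to multiples of $2^{-l}$. The new side has length at most $(2k+2)2^{-l}$, and $2^l<4k/\delta$. For a given $l$, a point lies in at most $(2k+3)^2$ intervals of this form. For each vector of levels there are therefore at most $2(2k+3)^{2(d-1)}/\delta$ such boxes with probability at least $\delta/2$. So the rounded boxes belong to a deterministic family of size $O(N)$. Their union $U'\supseteq U^*$ is one of $2^{O(N)}$ deterministic sets.

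Each rounded box lies in the closed concentric dilation of the original box by the factor $\kappa=1+2/k$. Dilating finitely many intervals by $\kappa$ multiplies the length of their union by at most $\kappa$, because each dilated interval lies in the dilation of its connected component. Applying this to one coordinate at a time, with Fubini's theorem, shows that $U'\setminus U^*$ has Lebesgue measure at most $\kappa^{d-1}-1$. By absolute continuity, we can choose $k$, depending only on $\varepsilon$ and $P$, so that every set this small has probability at most $\varepsilon$ under the law of $X_{-j}$.

The run ignores $H(U')$. By Lemma~\ref{lem:anti} and a union bound,
\[
\Prob\bigl(P_X(H(U'))\ge\varepsilon\bigr)\le o(1)+2^{O(N)}\bigl(e^{-n\varepsilon^2/2}+2^{-\varepsilon K/16}\bigr)\to0,
\]
where we used \eqref{eq:K}. Thus $P_X(H(U^*))<2\varepsilon$ w.h.p.
\end{proof}

\paragraph{Step 5: the diameter.}
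Let $H$ be the union of the sets $H(U^*)$ for $I=I_2,\ldots,I_{Q-1}$, so that $P_X(H)\xrightarrow{p}0$. Suppose that $x_j\in I_r$ with $3\le r\le Q-2$, and that the $j$-th side of $\cR_\tau(x)$ is longer than $4/Q$. Then this box contains the whole segment over $x_{-j}$ with $j$-th coordinate in $I_{r-1}$ or in $I_{r+1}$. Hence one of the points $x\pm e_j/Q$ lies in $H$. It follows that
\[
\limsup_n\Prob\bigl(\text{side $j$ of }\cR_\tau(X)\text{ exceeds }4/Q\bigr)\le\frac4Q+2\|p_X(\cdot+e_j/Q)-p_X\|_1 .
\]
Letting $Q\to\infty$ for each $j$ proves that the diameter tends to zero in probability.

\paragraph{Step 6: sufficiency.}
The following lemma, applied with one point chosen in each cell $\cR_T(x)$, completes the proof of Theorem~\ref{thm:shrink}.

\begin{lemma}\label{lem:tv}
Let $\Pi_n$ be finite partitions determined by the training sample, with cells $A_n(x)$. Suppose that there are maps $\widehat x_n$, determined by the training sample and constant on cells, with $\widehat x_n(X)-X\xrightarrow{p}0$. Then $\E\,d_{\rm TV}(P_{Y\mid X},P_{Y\mid A_n(X)})\to0$.
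\end{lemma}

\begin{proof}
Approximate the conditional density $p(y\mid x)$ within $\varepsilon$ in $L^1(P_X\otimes dy)$ by a finite sum $\psi(x,y)=\sum_ka_k(x)b_k(y)$, with each $a_k$ continuous and compactly supported and each $b_k$ integrable. Averaging over cells is an $L^1$ contraction that fixes $\psi(\widehat x_n(x),y)$. Since total variation is half the $L^1$ distance,
\[
\E\,d_{\rm TV}\le\E\|p(\cdot\mid X)-\psi(\widehat x_n(X),\cdot)\|_1\le\varepsilon+\E\|\psi(X,\cdot)-\psi(\widehat x_n(X),\cdot)\|_1.
\]
The last term tends to zero because the $a_k$ are bounded and uniformly continuous.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fit}}

Condition \eqref{eq:window} holds with $\gamma=\gamma_n$, so $g_T\in\cG(V_n)$ w.h.p.\ by \eqref{eq:class}. By Lemma~\ref{lem:entropy}, the squared losses of the clipped members of $\cG(V_n)$ have empirical $L^1$ covering numbers $\mathcal N_1(\varepsilon)=e^{o(n)}$, uniformly over samples. For a class with values in $[0,B']$, the probability of a uniform deviation above $\varepsilon$ is at most $8\,\E\mathcal N_1(\varepsilon/8)\exp\{-n\varepsilon^2/(128B'^2)\}$ \citep[Theorem~9.1]{gyorfi}. Since clipping does not increase the training error, the first claim follows.

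The second claim uses a standard argument for greedy approximation \citep{devore,buhlmann}. Let $f(x)=\E[Y\mid X=x]$. Choose a finite combination $\tilde f$ of indicators of orthants $\{x\le a\}$ of positive probability with $\|f-\tilde f\|_{L^2(P_X)}\le\varepsilon$. Let $L_1\ge1$ bound its absolute coefficient sum. Up to a null set, each orthant is a leaf of a tree of depth at most $d$ whose leaves all have positive probability: impose its constraints one at a time, omitting those that remove only a null set. W.h.p.\ all these trees are admissible.

The projection of $u^{(t)}$ on the leaves of any admissible tree has norm at most $\lambda_t$. With $L_t=L_1+\eta\sum_{s<t}\lambda_s$, this gives
\[
\|u^{(t)}\|_n^2=\ip{u^{(t)}}{Y-\tilde f}+\ip{u^{(t)}}{\tilde f-g_{t-1}}\le\|u^{(t)}\|_n\|Y-\tilde f\|_n+\lambda_tL_t .
\]
Suppose that $\lambda_tL_t\ge\varepsilon^2$ for all $t\le T$. Then \eqref{eq:energy2} gives
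\[
C\ge\varepsilon^2\sum_{t<T}\frac{L_{t+1}-L_t}{L_t}\ge\varepsilon^2\log(L_T/L_1).
\]
So $L_T$ is bounded, and $\lambda_T\ge\varepsilon^2/L_T$ contradicts $\lambda_T^2\le\gamma_n/n$ for large $n$. Hence w.h.p.\ $\|u^{(t)}\|_n\le\|Y-\tilde f\|_n+\varepsilon$ for some $t\le T$. The training error is nonincreasing and $\varepsilon$ is arbitrary, so the training error of $g_T$ is at most $\E(Y-f(X))^2+o_p(1)$. The first claim now gives the second.\qed

\subsection{Proof of Theorem~\ref{thm:cover}}

The center and the partition are determined by the training sample, which gives coverage in each group.

Given that a group contains $M$ calibration points, its realized coverage has the law ${\rm Beta}(r,M+1-r)$ with $r=\lceil(M+1)(1-\alpha)\rceil$, or equals $1$ if $r>M$. In both cases its expected distance from $1-\alpha$ is at most $2/\sqrt{M+1}$. The binomial count of a group $A$ satisfies $\E(M+1)^{-1}\le1/(n_{\rm cal}P_X(A))$. The interval is constant on each group. Summing over groups with the Cauchy--Schwarz inequality therefore gives
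\begin{equation}\label{eq:err}
\E\Err(\widehat C)\le\E\,d_{\rm TV}(P_{Y\mid X},P_{Y\mid A(X)})+2\,\E\sqrt{|\Pi|/n_{\rm cal}}.
\end{equation}

Grouping by location produces at most $(2b^2+1)^{d+1}$ groups, and $[\widehat x]-X\xrightarrow{p}0$ by Theorem~\ref{thm:shrink}. With Lemma~\ref{lem:tv}, both terms in \eqref{eq:err} tend to zero.

For thinning, describe the training points of each leaf by a box of ranks, and round its $2d$ endpoints down to multiples of $\lfloor n/(2db)\rfloor$. Two leaves with the same rounded endpoints differ on at most $n/b$ training points. So only $O(b^{2d})$ leaves are kept. Since $k$ boxes generate at most $(2k+1)^d$ cells, $|\Pi|$ is bounded by a power of $\log n$.

It remains to verify the hypothesis of Lemma~\ref{lem:tv}, which we do on the quantile scale. Fix $Q$. By Lemma~\ref{lem:union}, w.h.p.\ there is a threshold $a_{jr}\in I_r$ for every feature $j$ and every $2\le r\le Q-1$. The half-space $\{x_j>a_{jr}\}$ is a union of at most $2^D$ leaves. Replace each of them by a kept leaf that differs from it on at most $n/b$ training points, and call the union $W_{jr}$. By the uniform law of large numbers for symmetric differences of boxes, $W_{jr}$ and the half-space differ on a set of probability $o_p(1)$. The function $Q^{-1}\sum_r\Ind{x\in W_{jr}}$ is constant on groups, and it is within $2/Q$ of $x_j$ outside a set of probability $o_p(1)$. Letting $Q$ grow slowly enough gives the required maps.\qed

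\subsection{Proof of Theorem~\ref{thm:sharp}}

Put $\beta=\frac12\min\{\alpha,\frac12-\alpha\}$. Let $\Phi$ be the standard normal distribution function, and define positive constants by
\[
\Phi(z_1)=1-\alpha-\beta,\qquad2\Phi(z_2)-1=1-\alpha+\beta,\qquad\sigma_0=3z_2/z_1 .
\]
Call an interval \emph{accurate} for a law if its probability is within $\beta$ of $1-\alpha$. An interval that is accurate for $N(\mu,\sigma^2)$ contains $(\mu-z_1\sigma,\mu+z_1\sigma)$. Consequently,
\begin{equation}\label{eq:ratio}
\text{if it is also accurate for $N(\mu,\sigma'^2)$, then }\sigma/\sigma'\le z_2/z_1 .
\end{equation}

\paragraph{Part (a).}
Sufficiency is Theorem~\ref{thm:cover}. Conversely, suppose that $\gamma_n\ge\gamma_0>0$ along a subsequence. Let $X$ be uniform on $[0,1]^d$ and $Y=\sigma(X)Z$, where $Z$ is an independent standard normal variable and $\sigma(x)=s\prod_jx_j(1-x_j)$.

Order the sample by one feature, and let $S_k$ be the sum of the first $k$ responses. The corresponding stump has first-round gain at most $S_k^2/k+(S_n-S_k)^2/(n-k)$. Since $\sigma(x)^2\le s^2x_j$, the $i$-th response has second moment at most $s^2i/n$. Thus $\E S_k^2\le s^2k^2/n$. Doob's inequality, applied conditionally on the covariates over dyadic ranges of $k$, gives $\E\max_kS_k^2/k\le32s^2$. The same bound holds from the other end, so $\E G_1\le64ds^2$.

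For small $s$, we therefore have $T=1$ with probability at least $1/2$ along the subsequence. A leaf-based rule then outputs at most two intervals. Choose three ranges of values of $\sigma(X)$, each of positive probability, separated by ratios larger than $z_2/z_1$. By \eqref{eq:ratio}, neither interval is accurate anywhere on one of the three ranges. So $\E\Err(\widehat C)$ does not tend to zero.

\paragraph{Part (b).}
We construct a law for which, along a subsequence, w.h.p.\ the first $T$ stumps all use feature $1$. We may increase $T$ so that $T\ge\sqrt n$. Put
\[
\theta=T\log n/n\to0,\qquad m=\lceil\theta^{1/4}n\rceil,\qquad a_n=\theta^{1/24},
\]
and choose a power of two $K_n\asymp a_n^{-2}\sqrt{Tn/m}$. Then $K_n\to\infty$ and $K_n^2\asymp\theta^{7/12}n/\log n$. Let $\psi_n(x)=(-1)^{\lfloor K_nx_1\rfloor}\Ind{1/4<x_1<3/4}$. Pass to a subsequence along which the $K_n\ge8$ are distinct and $\sum a_n\le1$. The $\psi_n$ are then orthogonal, with mean zero and squared norm $1/2$. With $X$ uniform on $[0,1]^3$, set
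\[
Y=\sum_na_n\psi_n(X)+\sigma(X)Z,\qquad
\sigma(x)=\begin{cases}1,&(x_2-\frac12)(x_3-\frac12)>0,\\\sigma_0,&\text{otherwise,}\end{cases}
\]
where the sum runs over the subsequence. Each of $X_2$ and $X_3$ is separately independent of $(X_1,Y)$.

Following a device of \citet{tropp}, consider an auxiliary run that may split only on feature $1$. All residuals and gains below refer to this run. W.h.p.\ $\ip{Y-\bar Y}{\psi_n}\ge a_n/4$. Since $K_n=o(\sqrt n)$, w.h.p.\ also $|\ip{\Ind{x_1\le a}}{\psi_n}|\le2/K_n$ for all $a$. Leaf values are at most $\sqrt{G_s/m}$ in modulus. So for $t\le T$, \eqref{eq:energy} and the Cauchy--Schwarz inequality give
\[
|\ip{g_{t-1}-\bar Y}{\psi_n}|\le\frac{C\eta}{K_n}\sum_{s<t}\sqrt{G_s/m}\le\frac C{K_n}\sqrt{Tn/m}\le Ca_n^2 .
\]
Hence $\ip{u^{(t)}}{\psi_n}\ge a_n/8$. The function $\psi_n$ is a signed sum of $K_n/2$ interval indicators with admissible endpoints. By \eqref{eq:cusum}, $na_n/8\le K_n\sqrt{nG_t}$. Thus $G_t\ge C^{-1}\theta^{-1/2}\log n$ for all $t\le T$.

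Now fix $j\in\{2,3\}$ and condition on the pairs $(X_{i1},Y_i)$. The residuals are then fixed and sum to zero, and the $X_{ij}$ are i.i.d.\ uniform. Let $S_t=\sup_a|\sum_iu_i^{(t)}\Ind{X_{ij}\le a}|$. Symmetrization and Doob's inequality give $\E S_t\le4\sqrt n\,\|u^{(t)}\|_n$. Changing $X_{ij}$ changes $S_t$ by at most $|u_i^{(t)}|$. McDiarmid's inequality and a union bound then give $\max_{t\le T}S_t^2\le Cn\log n$ w.h.p. So every admissible stump on feature $j$ has gain at most $2S_t^2/m\le C\theta^{-1/4}\log n$, which is smaller than $G_t$.

By induction, the unrestricted run coincides w.h.p.\ with the auxiliary run. A leaf-based interval then depends only on $x_1$. By \eqref{eq:ratio} it cannot be accurate for both noise levels, so $\Err(\widehat C)\ge\beta/2$.\qed

\subsection{Proof of Theorem~\ref{thm:prefix}}

Keep $\beta,z_1,z_2,\sigma_0$ from the preceding proof and put $c_0=\beta/4$. A \emph{unit stump} on feature $j$ is the indicator of the $a\le n/2$ smallest or largest training values of that feature, centered and scaled to have $\|\varphi\|_n=1$. On the training points, $h_t=\pm\lambda_t\varphi_t$, where $\varphi_t$ maximizes $|\ip{u^{(t)}}{\varphi}|$ over admissible unit stumps and the maximum is $\lambda_t$.

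\emph{Step 1: different features are nearly orthogonal.}
Let $\mu=C(\log n)^2/\sqrt n$. Take unit stumps on two different features, with index sets $A$ and $A'$ of sizes $a$ and $a'$. Their inner product has modulus at most
\[
2\bigl||A\cap A'|-aa'/n\bigr|/\sqrt{aa'}.
\]
The count $|A\cap A'|$ is hypergeometric. By Bernstein's inequality, w.h.p.\ it deviates from its mean by at most $C(\sqrt{aa'\log n/n}+\log n)$ for all such pairs. This bounds the inner product by $\mu$ when $aa'\ge n/\log^2n$.

When $aa'<n/\log^2n$, a point of $A\cap A'$ has two ranks, counted from the relevant ends, whose product is below $n/\log^2n$. There are $O(n/\log n)$ such pairs of ranks, and each is occupied with probability $1/n$. So w.h.p.\ all these intersections are empty, and the bound $\mu$ holds again. Finally, a Gaussian union bound gives $|\ip{\sigma(X)Z}{\varphi}|\le\mu$ for all unit stumps, w.h.p.

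\emph{Step 2: the early trees use only the mean features.}
Put $\lambda=n^{-1/5}$. Continue boosting indefinitely, and let $k$ be the first round with $\lambda_k\le\lambda$. By \eqref{eq:energy2}, $\eta\sum_{t<k}\lambda_t\le C/\lambda$. Let $f_j(x)=x_j$ for $j\le21$ and $f_j=0$ otherwise. Let $g_{t,j}$ be the sum of the terms of $g_t$ that split feature $j$. Since $x_j=\int_0^1\Ind{x_j>a}\,da$, each centered $f_j$ is a combination of unit stumps on feature $j$ with total weight at most $1/2$. For $t\le k$ and a unit stump $\varphi$ on feature $j$, Step 1 therefore gives, uniformly,
\begin{equation}\label{eq:decouple}
\ip{u^{(t)}}{\varphi}=\ip{f_j-g_{t-1,j}}{\varphi}+O(\mu/\lambda),\qquad\mu/\lambda=o(\lambda).
\end{equation}
For $j\in\{22,23\}$, the first term on the right vanishes until feature $j$ is used. Hence no round $t<k$ uses these features.

\emph{Step 3: the early trees exhaust the calibration sample.}
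Fix $j\le21$, and let $v$ be $f_j-g_{k-1,j}$ minus its training mean. By \eqref{eq:decouple} at $t=k$, we have $|\ip v\varphi|\le2\lambda$ for every admissible unit stump on feature $j$. Thus $|\ip{v}{\Ind{x_j\le a}}|\le\lambda$ for every admissible threshold $a$.

Put $s=3n^{-1/10}$. By the Dvoretzky--Kiefer--Wolfowitz inequality, w.h.p.\ every subinterval of $[0,1]$ of length $s$ contains at least $ns/2\ge m$ training values of feature $j$. Suppose that an interval of length $5s$ contains no threshold of $g_{k-1,j}$. On it, $v$ equals $x_j$ minus a constant. So on its second or fourth fifth, $v$ has constant sign and modulus at least $s/2$. Both endpoints of that fifth are admissible. Hence $2\lambda\ge s^2/4=9\lambda/4$, a contradiction.

Every cell $\cR_{k-1}(x)$ therefore has probability at most $(5s)^{21}=O(n^{-21/10})$. Since $n_{\rm cal}\asymp n$, w.h.p.\ no two calibration points share such a cell. As $N_{\min}\ge2$, no group is divided by a tree with index $k$ or larger. The cutoff assigned to $x$, including the decision to use the global cutoff, is then a function of $x_1,\ldots,x_{21}$ alone. This is also true when $T<k$.

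\emph{Step 4: the center cannot compensate.}
Fix $x_1,\ldots,x_{21}$ and let $q$ be the cutoff. If $q=\infty$, the interval is not accurate. Otherwise, let $\Delta(x_{22},x_{23})=g_T(x)-\sum_{j\le21}x_j$. A sum of stumps is additive, so for $y,y'\in(0,1/2)$,
\[
\Delta(y+\tfrac12,y'+\tfrac12)=\Delta(y+\tfrac12,y')+\Delta(y,y'+\tfrac12)-\Delta(y,y').
\]
At the three points on the right, the noise has unit variance, and the coverage lies between $2\Phi(q-|\Delta|)-1$ and $\Phi(q-|\Delta|)$. If the interval is accurate at all three, each term on the right has modulus in $[q-z_2,q-z_1]$. Two of the three terms share a sign. The left side thus has modulus at least $2(q-z_2)-(q-z_1)\ge q-2z_2$. The coverage at the fourth point is then at most $\Phi(2z_2/\sigma_0)<1-\alpha-\beta$.

So the interval is inaccurate at one or more of the four points. Integrating over $y$, $y'$ and $x_1,\ldots,x_{21}$ gives $\Err(\widehat C)\ge\beta/4$.\qed

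\end{document}
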